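# Loss Balancing without Exact Minimizers: Tight Query and Sample Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

Equalized Loss (EL) asks a predictor to incur nearly the same expected loss on two groups. The constraint is non-convex, but Khalili, Zhang and Abroshan (2023) reach the optimal fair predictor by bisection over convex programs. They assume that the losses are strictly convex and that neither group is disadvantaged at its own minimizer, and their algorithm receives the two exact minimizers as input. We show that without this input the problem is intractable *under the same assumptions*. For smooth losses, constant accuracy requires $2^{\Omega(d)}$ gradient queries. In each fixed dimension $d\ge3$, equalizing the losses to accuracy $\epsilon$ at near-optimal loss takes $\Theta(\epsilon^{-(d-2)/4})$ queries, and we determine the dependence on the fairness level and on strong convexity as well. We then consider well-specified logistic regression with label probabilities at least $\tau$. Statistically, the sample size need not depend on $\tau$. For polynomial-time learners, the optimal exponent of $1/\tau$ in the sample size is exactly one, unless NP = RP.

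## 1. Introduction

A model with small average loss can serve one demographic group much worse than another. Group fairness constraints address this during training by requiring some statistic to be similar across groups. Equalized Loss (Zhang et al., 2019) takes the statistic to be the loss itself. It therefore constrains a difference of convex functions, which convex solvers cannot handle directly.

Khalili et al. (2023) identify a natural condition under which this obstacle appears to vanish: each group, at the predictor that is best for it, has no more loss than the other group. Under this condition their `ELminimizer` algorithm converges to the global optimum, using $O(\log(1/\epsilon))$ convex programs for stopping tolerance $\epsilon$. They also prove a generalization bound for the empirical problem.

The condition concerns the *exact* minimizer of each group's loss. A solver or a finite sample supplies only a point of *nearly minimal loss*, where the condition can fail. In this paper, we ask whether a better algorithm can bridge this difference, and we compute the cost of doing so. Our contributions are the following.

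- We prove an exponential query lower bound for all randomized algorithms. It holds under the assumptions of Khalili et al., even when the losses are smooth and their condition has a constant margin (Theorem 3.1).
- We give an algorithm that matches the bound up to a constant factor in every fixed dimension, simultaneously in accuracy, fairness level, margin and strong convexity (Theorem 4.3).
- For well-specified logistic regression, we prove a computational-statistical tradeoff with a sharp exponent, assuming only NP ≠ RP. Below the threshold, an efficient fair learner cannot do noticeably better than a coin flip, although an almost perfect fair predictor exists (Theorems 5.1 and 5.2).

All proofs are in the appendix.

## 2. Problem Formulation

Let $A\in\{0,1\}$ be the sensitive attribute and $p_a=\Pr(A=a)$. Write $L_a(w)$ for the expected loss of group $a$ under weights $w\in\mathbb R^d$, and let $L=p_0L_0+p_1L_1$. For a fairness level $\gamma\ge0$ and a Euclidean ball $\mathbb B$ centered at the origin, define

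$$\mathrm{OPT}=\min_{w\in\mathbb B}L(w)\quad\text{s.t.}\quad |L_0(w)-L_1(w)|\le\gamma. \tag{1}$$

This is the $\gamma$-EL problem of Khalili et al. whenever $\mathbb B$ contains its solution. The ball restricts only the benchmark. Algorithms may query and return any point of $\mathbb R^d$, so our lower bounds also apply to the unrestricted benchmark.

**Definition 2.1.** A point $w$ is an *$\epsilon$-solution* if $|L_0(w)-L_1(w)|\le\gamma+\epsilon$ and $L(w)\le\mathrm{OPT}+\epsilon$.

**Assumption 2.2.** Each $L_a$ is differentiable and strictly convex, with minimizer $w_{G_a}\in\mathbb B$.

**Assumption 2.3.** For a margin $\Delta\ge0$ and both groups $a$, we have $L_a(w_{G_a})+\Delta\le L_{1-a}(w_{G_a})$.

With $\Delta=0$, these correspond to Assumptions 3.1 and 3.2 of Khalili et al. Their theorem for $\gamma>0$ needs a margin larger than $\gamma$. All our hard instances have such a margin.

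### 2.1 Existing Lower Bounds & Techniques

**Fair learning.** Woodworth et al. (2017) prove hardness for equalized odds under an average-case assumption. Their constraint involves the sign of the predictor, whereas all our losses are smooth and convex. Martinez et al. (2020) and Diana et al. (2021) relate equal losses to minimax fairness. We use that connection in Lemma 4.1.

**Oracle complexity.** The closest lower bound we know is that of Zhang et al. (2024) for simple bilevel optimization. They show that zero-respecting methods cannot approximate the optimal value of one convex function over the minimizers of another. Their dimension grows with the number of iterations. Their result does not bound the cost of EL, since an EL algorithm need not locate any minimizer. Our construction combines two classical devices, nested intervals and hidden bumps (Nemirovski and Yudin, 1983).

**Polytope approximation.** Dudley (1974) and Bronshteyn and Ivanov (1975) approximate a convex body by projecting a spherical net onto it. We implement this construction with a constant number of queries per net point, after a logarithmic start-up cost.

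**Samples versus time.** Decatur et al. (2000) obtain such tradeoffs from cryptography. Blanc et al. (2025) obtain them from NP-hardness, using reductions that imitate the data distribution only for a limited number of samples. We use the same principle. Their bounds cover improper learners, but concern specially constructed concept classes and are tight under exponential-time hypotheses. Ours concern learners that output logistic models, and the exponent is tight under NP ≠ RP. Encoding two-prover games as nonlinear programs is an idea found in Bellare and Rogaway (1995) and Brieden (2002).

## 3. Query Lower Bound under $\gamma$-EL

In this section and the next, $\mathbb B$ is the unit ball. Each $L_a$ has a 1-Lipschitz gradient and is $\mu$-strongly convex, where $\mu=0$ adds nothing to Assumption 2.2. A query at $w$ returns the exact values and gradients of both losses.

Let $Q$ be the least number of queries with which a randomized algorithm finds an $\epsilon$-solution, with probability at least $2/3$, on every such instance satisfying Assumptions 2.2 and 2.3. The algorithm knows all numerical parameters. Put

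$$\sigma=\gamma+\Delta+\sqrt\epsilon,\qquad \log(1/0)=\infty .$$

**Theorem 3.1.** There are absolute constants $c,\sigma_0>0$ such that, for all $d\ge2$, $\sigma\le\sigma_0$ and $0\le\mu\le\epsilon$,

$$Q\ \ge\ c\left(\log\frac1\epsilon+\min\Big\{\log\frac1\mu,\ (2^{12}\sigma)^{-(d-2)/2}\Big\}\right).$$

In particular, if $\mu=0$ and $\gamma,\Delta,\epsilon$ are small absolute constants, then $Q=\Omega(2^d)$.

In the hard instance, $L_0$ is almost flat on a large region, and $L_1$ catches up with it only on one small bump. The exact minimizer of $L_0$ lies on that bump, so Assumption 2.3 holds. However, the slope that points toward it is visible only inside a thin hidden slab. An algorithm must find either the slab or the bump.

Theorem 3.1 is consistent with the convergence theorems of Khalili et al. It shows that neither their algorithm nor any other can be implemented with polynomially many gradient queries under their assumptions alone.

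## 4. Query-Optimal Algorithm under $\gamma$-EL

The matching algorithm uses a weaker object than an exact minimizer. Call $q$ an *$\epsilon$-witness* for group $a$ if

$$L_a(q)\le\min_{\mathbb B}L_a+\epsilon\qquad\text{and}\qquad L_a(q)-L_{1-a}(q)\le\gamma+\epsilon .$$

Define the convex function $\Phi=\max\{L,\ L_0-p_1\gamma,\ L_1-p_0\gamma\}$. The last step below adapts the segment search in Algorithm 3 of Khalili et al.

> **Algorithm 1: Balancing with a witness**
> 1. Find $z\in\mathbb B$ with $\Phi(z)\le\min_{\mathbb B}\Phi+\epsilon$.
> 2. If $|L_0(z)-L_1(z)|\le\gamma+2\epsilon$, return $z$.
> 3. Otherwise, obtain an $\epsilon$-witness $q$ for the group $a$ with larger loss at $z$.
> 4. Bisect the segment $[z,q]$ and return $w$ with $\gamma\le L_a(w)-L_{1-a}(w)\le\gamma+2\epsilon$.

**Lemma 4.1.** For any convex losses, $\min_{\mathbb B}\Phi\le\mathrm{OPT}$. Given a witness, Algorithm 1 returns $w$ with $|L_0(w)-L_1(w)|\le\gamma+2\epsilon$ and $L(w)\le\min_{\mathbb B}\Phi+2\epsilon$.

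The exact minimizer $w_{G_a}$ is a witness. So if the minimizers are given, $O(d\log(1/\epsilon))$ queries suffice, and the exponential cost in Theorem 3.1 lies entirely in Step 3.

We find a witness in two phases. First, cutting planes locate a hyperplane that passes close to $w_{G_a}$. Second, we approximate a sublevel set of $L_a$ in that hyperplane by a polytope. By convexity of $L_{1-a}$, there is a witness near one of its vertices. The second phase uses the following lemma.

**Lemma 4.2.** Fix $n\ge1$ and let $\delta,\rho\in(0,1/2)$. Let $K\subset\mathbb R^n$ be a convex body, given by a separation oracle, that lies in the unit ball and contains some ball of radius $\rho$. With $O_n(\log\frac1{\delta\rho}+\delta^{-(n-1)/2})$ calls, one can find $S\subset K$ of size $O_n(\delta^{-(n-1)/2})$ such that every point of $K$ is within $\delta$ of $\operatorname{conv}S$.

**Theorem 4.3.** Fix $d\ge2$. For $\sigma\le\sigma_0$ and $0\le\mu\le\epsilon$,

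$$Q=\Theta_d\left(\log\frac1\epsilon+\min\Big\{\log\frac1\mu,\ \big(\gamma+\Delta+\sqrt\epsilon\big)^{-(d-2)/2}\Big\}\right).$$

A deterministic algorithm attains the upper bound.

**Complexity Analysis.** Take $\gamma=\Delta=\mu=0$. Then $Q=\Theta(\log(1/\epsilon))$ for $d=2$, while $Q=\Theta_d(\epsilon^{-(d-2)/4})$ for $d\ge3$. The logarithmic rate is lost as soon as the model has three parameters.

**Regularization.** If the losses include a fixed ridge penalty and the *regularized* losses satisfy Assumption 2.3, the logarithmic branch applies. Adding a penalty does not evade Theorem 3.1, because it moves the minimizers and can destroy Assumption 2.3.

## 5. Logistic Regression with Finite Samples

The exponential bound above uses extremely small curvature. With sampled data, polynomially small curvature is already an obstacle, and it arises whenever a logistic model makes confident predictions.

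Let $Y\in\{\pm1\}$, $\ell(z)=\ln(1+e^{-z})$ and $L_a(w)=\mathbb E[\ell(Yw^\top X)\mid A=a]$. Let $\mathbb B$ have radius $R\ge2$. Define $\mathcal D(R,\tau)$ to be the class of distributions with $p_0=p_1=1/2$ such that, for both groups:

- $\Pr(Y=y\mid X,A=a)=1/(1+e^{-yw_{G_a}^\top X})\ge\tau$ for both labels $y$;
- $d$, $\|X\|$ and $\|w_{G_a}\|$ are at most $R$, and $\mathbb E[XX^\top\mid A=a]\succeq I/R$;
- Assumption 2.3 holds with $\Delta=0$.

Each group thus follows its own logistic model, and Assumption 2.2 holds automatically. Learners are given $R$ and $\tau$. For running times, features have polynomial bit length.

**Theorem 5.1.** On $\mathcal D(R,\tau)$, an $\epsilon$-solution can be learned with probability at least $2/3$:

1. from $\mathrm{poly}(R,1/\epsilon)$ samples, with unrestricted computation;
2. from $\mathrm{poly}(R,1/\epsilon)\cdot\tau^{-1}$ samples, in time $\mathrm{poly}(R,1/\epsilon,1/\tau)$.

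The first part follows the generalization argument of Khalili et al. The next theorem shows that the exponent of $1/\tau$ in the second part is optimal, even for a much weaker goal.

**Theorem 5.2.** Fix $\alpha\in(0,1)$ and a rational $\eta\in(0,1/4]$. Consider the distributions in $\mathcal D(R,\tau)$ that have margin at least $\eta/2$ and admit a predictor in $\mathbb B$ with $L_0=L_1\le\eta$. Unless NP = RP, no learner using $\mathrm{poly}(R)\cdot\tau^{-\alpha}$ samples and $\mathrm{poly}(R,1/\tau)$ time can, on every such distribution, return with probability at least $2/3$ a vector $w\in\mathbb R^d$ satisfying

$$|L_0(w)-L_1(w)|\le\eta^2/5\qquad\text{and}\qquad L(w)\le\ln2-\eta. \tag{2}$$

The coin-flip predictor $w=0$ is exactly fair and has loss $\ln2$, so that constant cannot be increased. Also, on these distributions every $\epsilon$-solution with $\gamma+\epsilon\le\eta^2/5$ satisfies (2).

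The additional samples are not needed to estimate the losses. They expose the rare label flips that locate $w_{G_0}$, which is what makes Assumption 2.3 usable.

**Limitations.** The results are worst-case, and we report no experiments. Theorem 4.3 counts queries rather than arithmetic operations, and its constants depend on $d$. Theorem 5.2 covers logistic models of any norm, but not other kinds of predictor.

## 6. Conclusion

We determined the cost of loss balancing when the exact group minimizers are not supplied. With gradient access, an algorithm must pay for either the logarithm of the inverse curvature or a search that is exponential in the dimension. With samples from logistic models, an efficient learner needs enough data to observe the rarest labels, although fewer samples suffice statistically.

## References

- Arora, S., Lund, C., Motwani, R., Sudan, M., and Szegedy, M. Proof verification and the hardness of approximation problems. *J. ACM*, 1998.
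- Bach, F. Self-concordant analysis for logistic regression. *Electron. J. Statist.*, 2010.
- Bartlett, P. and Mendelson, S. Rademacher and Gaussian complexities: Risk bounds and structural results. *JMLR*, 2002.
- Bellare, M. and Rogaway, P. The complexity of approximating a nonlinear program. *Math. Programming*, 1995.
- Blanc, G., Koch, C., Strassle, C., and Tan, L.-Y. Computational-statistical tradeoffs from NP-hardness. arXiv:2507.13222, 2025.
- Brieden, A. Geometric optimization problems likely not contained in APX. *Discrete Comput. Geom.*, 2002.
- Bronshteyn, E. and Ivanov, L. The approximation of convex sets by polyhedra. *Siberian Math. J.*, 1975.
- Bubeck, S. Convex optimization: Algorithms and complexity. *Found. Trends Mach. Learn.*, 2015.
- Decatur, S., Goldreich, O., and Ron, D. Computational sample complexity. *SIAM J. Comput.*, 2000.
- Diana, E., Gill, W., Kearns, M., Kenthapadi, K., and Roth, A. Minimax group fairness: Algorithms and experiments. *AIES*, 2021.
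- Dudley, R. Metric entropy of some classes of sets with differentiable boundaries. *J. Approx. Theory*, 1974.
- Feige, U. A threshold of ln n for approximating set cover. *J. ACM*, 1998.
- Grötschel, M., Lovász, L., and Schrijver, A. *Geometric Algorithms and Combinatorial Optimization*. Springer, 1988.
- Khalili, M. M., Zhang, X., and Abroshan, M. Loss balancing for fair supervised learning. *ICML*, 2023. arXiv:2311.03714.
- Martinez, N., Bertran, M., and Sapiro, G. Minimax Pareto fairness: A multi objective perspective. *ICML*, 2020.
- Nemirovski, A. and Yudin, D. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
- Raz, R. A parallel repetition theorem. *SIAM J. Comput.*, 1998.
- Woodworth, B., Gunasekar, S., Ohannessian, M., and Srebro, N. Learning non-discriminatory predictors. *COLT*, 2017.
- Zhang, H., Chen, L., Xu, J., and Zhang, J. Functionally constrained algorithm solves convex simple bilevel problems. arXiv:2409.06530, 2024.
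- Zhang, X., Khaliligarekani, M., Tekin, C., and Liu, M. Group retention when using machine learning in sequential decision making. *NeurIPS*, 2019.

## A. Appendix

### A.1 Standard facts

**(F1) Center of gravity** (Bubeck, 2015, §2.1). A halfspace whose boundary passes through the centroid of a convex body contains at most a $1-1/e$ fraction of its volume. Consequently, an $O(1)$-Lipschitz convex function on the unit ball can be minimized to error $\epsilon$ with $O(d\log(1/\epsilon))$ queries.

**(F2) Shallow cuts** (Grötschel et al., 1988, §3.3). For a unit vector $\nu\in\mathbb R^n$, the set $\{x:\|x\|\le1,\ \nu^\top x\le1/(2n)\}$ lies in an ellipsoid whose volume is at most $c_n<1$ times that of the unit ball.

**(F3) Moreau envelope.** For a convex 2-Lipschitz function $g$, let $\bar g(w)=\min_z\{g(z)+\|w-z\|^2/(2\lambda)\}$. Then $\bar g$ is convex, its gradient is $(1/\lambda)$-Lipschitz, and $g-2\lambda\le\bar g\le g$. The minimizing $z$ is within $2\lambda$ of $w$.

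**(F4) Label Cover** (Arora et al., 1998; Raz, 1998; see Feige, 1998, for regularity). An instance is a biregular bipartite graph on $U\cup V$ with a map $\pi_{uv}:\Sigma\to\Sigma$ on each edge. A labeling satisfies $(u,v)$ if $\pi_{uv}$ sends the label of $v$ to that of $u$. For every $\beta>0$ there is a finite $\Sigma$ for which it is NP-hard to distinguish fully satisfiable instances from those where every labeling satisfies at most a $\beta$ fraction of the edges.

### A.2 Proofs for Section 3

We begin with two lemmas. Write $w=(t,u)\in\mathbb R\times\mathbb R^{d-1}$. For an integer $D\ge1$, set $\kappa=64^{-D}/10$, and use $\lambda=\kappa^2$ in all envelopes. For $\xi\in\{\pm1\}^D$ and $0\le j\le D$, define

$$c_j=\sum_{i=1}^j\xi_i8^{-i},\qquad J_j=\{t:|t-c_j|\le8^{-j}/2\},$$

$$\phi_j(t)=8^{-j}\big(|t-c_j|-8^{-j}/7\big)_+,\qquad H_j=\max_{i\le j}\phi_i .$$

The intervals $J_j$ are nested, and the two candidates for $J_{j+1}$ given $\xi_1,\dots,\xi_j$ are disjoint. Since $|c_k-c_j|\le8^{-j}/7$ for $k\ge j$, we have $H_D(c_D)=0$.

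**Lemma A.1.** If $t\notin J_j$ and $|t'-t|\le8^{-D}/4$, then $H_D(t')=H_j(t')\ge\kappa$.

**Proof.** Put $x=8^j|t'-c_j|\ge1/4$. Then $\phi_j(t')=64^{-j}(x-1/7)\ge\kappa$. For $k>j$, we have $\phi_k(t')\le64^{-j}(x+1/7)/8\le\phi_j(t')$. ∎

**Lemma A.2.** Let $\xi$ be uniform. Suppose an oracle depends only on $\xi$, and its answer at any point with $t\notin J_j$ is determined by $\xi_1,\dots,\xi_j$. Then $N$ adaptive queries include one with $t\in J_D$ with probability at most $2N/D$.

**Proof.** Reveal the bits only as needed. If $j$ bits are known when a query arrives, reveal another bit and increase $j$ as long as $j<D$ and $t\in J_j$. The revealed bits then determine the answer. Each new bit is uniform given the past, and by disjointness it ends the loop with probability at least $1/2$. So each query reveals at most two bits in expectation. After a query with $t\in J_D$, all $D$ bits are known. Markov's inequality finishes the proof. ∎

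**Proof [Theorem 3.1].** We count the output as one more query and set $N=Q+1$. The constant $\sigma_0$ is taken sufficiently small, and hence so is $\epsilon\le\sigma_0^2$.

**Step 1: the logarithmic term.** Let $D$ be the largest integer with $\kappa^3>16\epsilon$, so $D=\Theta(\log(1/\epsilon))$. Put

$$F(t)=\tfrac\lambda4\bar H_D(t)+\tfrac\epsilon2t^2,\qquad L_a(t,u)=F(t)+\tfrac14\big\|u-\tfrac{(-1)^a}2\mathbf e_1\big\|^2 .$$

These losses have 1-Lipschitz gradients and are $\epsilon$-strongly convex. Their minimizers have $|t|\le|c_D|\le1/7$ and lie in $\mathbb B$. Since $L_1-L_0=u_1/2$, the margin is $1/4$.

Up to a constant, $L=F(t)+\frac14\|u-\frac{p_0-p_1}2\mathbf e_1\|^2$. Relaxing $\gamma$ to $\gamma+\epsilon$ lowers the constrained minimum of the second term by at most $\epsilon/2$. Thus an $\epsilon$-solution has $F(t)\le F(c_D)+3\epsilon/2\le2\epsilon$.

For $t\notin J_D$, we have $F(t)\ge\frac\lambda4(\kappa-2\lambda)\ge\kappa^3/8>2\epsilon$. Every $\epsilon$-solution therefore has $t\in J_D$. As $2\lambda<8^{-D}/4$, Lemma A.1 and (F3) show that Lemma A.2 applies. It gives $N\ge D/3$.

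This proves the theorem if $d=2$ or $\mu>\epsilon^5$. From now on, $d\ge3$ and $\mu\le\epsilon^5$.

**Step 2: the main construction.** Let $r=16\sqrt\sigma<1/2$. In the $(d-2)$-dimensional ball of radius $1/2$, take a maximal set with pairwise distances greater than $2r$. Lift it to the upper half of the sphere of radius $1/2$ in $\mathbb R^{d-1}$. The resulting set $P$ keeps this separation, and comparing volumes gives

$$|P|\ge(4r)^{-(d-2)}=(2^{12}\sigma)^{-(d-2)/2}.$$

If $\mu>0$, let $D$ be the largest integer with $\kappa^4\ge\mu$. Then $D=\Theta(\log(1/\mu))$ and $\kappa<64\epsilon^{5/4}\le\epsilon/6$. If $\mu=0$, take any $D\ge|P|$ with $\kappa\le\epsilon/6$.

For $s\in P$, define

$$g(t,u)=\max\{H_D(t)+\kappa\|u\|,\ \kappa\|u-2s\|\}-\frac\kappa2,\qquad \psi(u)=\frac{(r^2-\|u-s\|^2)_+^2}{64r^2}.$$

The function $g$ is convex and 2-Lipschitz, and $g(c_D,s)=0$. By the parallelogram law,

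$$g(t,u)\ge\kappa\Big(\sqrt{\|u-s\|^2+1/4}-1/2\Big)\ge0. \tag{3}$$

In particular $\bar g\ge0$. With $m=1/16+2\sigma$, the losses are

$$L_0(w)=m+\tfrac14(\|u\|-\tfrac12)_+^2+\tfrac\lambda4\bar g(w)+\tfrac{\kappa^4}2\|w\|^2,$$

$$L_1(w)=\tfrac14\|u\|^2+\psi(u)+\tfrac{\kappa^4}2\|w\|^2 .$$

The function $\psi$ is continuously differentiable. Away from the sphere $\|u-s\|=r$, its Hessian has eigenvalues in $[-1/16,1/8]$. Hence both losses are $\kappa^4$-strongly convex and have 1-Lipschitz gradients.

**Step 3: the assumptions hold.** We have $w_{G_1}=0$ and $L_0(0)-L_1(0)\ge1/16>\sigma$.

Write $w_{G_0}=(t,u)$ and compare its loss with $L_0(c_D,s)=m+\frac{\kappa^4}2\|(c_D,s)\|^2$. This gives $\|w_{G_0}\|\le\|(c_D,s)\|<1$ and $\bar g(w_{G_0})\le2\kappa^2$. So $g(w_{G_0})\le4\kappa^2$, and (3) yields

$$\|u-s\|^2\le4\kappa+16\kappa^2\le6\kappa\le\sigma^2 .$$

Consequently,

$$L_1(w_{G_0})\ge\tfrac1{16}-\tfrac\sigma4+4\sigma-\tfrac{\sigma^2}{32},\qquad L_0(w_{G_0})\le L_0(0)\le m+\tfrac\lambda2\le m+\epsilon .$$

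Thus $L_1(w_{G_0})-L_0(w_{G_0})>\sigma$. Both margins exceed $\gamma+\Delta$.

**Step 4: every solution lies on the bump.** The segment $[0,w_{G_0}]$ contains a point with $L_0-L_1=\gamma$, and $L_0\le m+\epsilon$ along the segment. Since $L=L_0-p_1(L_0-L_1)$, we get $\mathrm{OPT}\le m+\epsilon-p_1\gamma$.

By the same identity, any $\epsilon$-solution $(t,u)$ has $L_0\le m+3\epsilon$. So $x=(\|u\|-1/2)_+$ is at most $4\sqrt\epsilon$, and

$$\gamma+\epsilon\ \ge\ L_0-L_1\ \ge\ m+\frac{x^2}4-\frac{(1/2+x)^2}4-\psi(u)\ \ge\ 2\sigma-\sqrt\epsilon-\psi(u).$$

As $2\sigma-\sqrt\epsilon>\gamma+\epsilon$, this forces $\psi(u)>0$, that is, $\|u-s\|<r$.

**Step 5: the bump is hard to find.** Draw $\xi$ and $s$ independently and uniformly. Form reference losses by deleting $\psi$ and deleting the second entry of the maximum in $g$. The reference losses do not depend on $s$.

Since $\|u-2s\|\le\|u\|+1$, the deleted entry has no effect wherever $H_D\ge\kappa$. By Lemma A.1 and (F3), the true and reference oracles therefore agree whenever $t\notin J_D$ and $\|u-s\|>r$. The same two facts show that the reference oracle satisfies Lemma A.2.

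Run the algorithm on both oracles with the same random bits. The runs coincide up to and including the first query with $t\in J_D$ or $\|u-s\|\le r$. By Step 4, a successful true run contains such a query, so the reference run does too.

In the reference run, a query of the first kind occurs with probability at most $2N/D$. One of the second kind occurs with probability at most $N/|P|$, because the queries are independent of $s$ and the balls are disjoint. Hence $N\ge\frac29\min\{D,|P|\}$. Together with Step 1, this proves the theorem. ∎

### A.3 Proofs for Section 4

**Proof [Lemma 4.1].** The identity $L_a=L+p_{1-a}(L_a-L_{1-a})$ shows that $\Phi=L$ at every feasible point of (1). Hence $\min_{\mathbb B}\Phi\le\mathrm{OPT}$.

If the algorithm returns $z$, the claim follows from $L\le\Phi$. Otherwise $L_a-L_{1-a}$ exceeds $\gamma+2\epsilon$ at $z$ and is at most $\gamma+\epsilon$ at $q$. Bisection at the level $\gamma+\epsilon$ then finds the required $w$. By convexity, $L_a(w)\le\max\{L_a(z),L_a(q)\}\le L_a(z)+\epsilon$. Therefore

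$$L(w)\le L_a(w)-p_{1-a}\gamma\le\Phi(z)+\epsilon.\qquad∎$$

**Proof [Lemma 4.2].** Constants may depend on $n$. Let $\pi(y)$ be the point of $K$ nearest to $y$. For $x\in K$, put

$$E_y(x)=\|x-y\|^2-\|\pi(y)-y\|^2=\|x-\pi(y)\|^2+2\langle y-\pi(y),\pi(y)-x\rangle. \tag{4}$$

Both terms on the right are nonnegative. Define the cap $C(y,r)=\{x\in K:E_y(x)\le r^2\}$. Caps satisfy

$$C(y,r)\subset C(y',r+2\|y-y'\|),\qquad \operatorname{vol}C(y,\theta r)\ge\theta^{2n}\operatorname{vol}C(y,r)\quad(0<\theta\le1). \tag{5}$$

For the inclusion, expand the squares to get

$$E_{y'}(x)\le E_y(x)+2\langle y-y',x-\pi(y')\rangle\le E_y(x)+2\|y-y'\|\sqrt{E_{y'}(x)},$$

and solve for $\sqrt{E_{y'}(x)}$. For the volume bound, shrink the cap toward $\pi(y)$ by the factor $\theta^2$ and use convexity of $E_y$.

**Step 1: processing one cap.** Let $\|y\|=3$. Suppose we know an ellipsoid $\mathcal E\supset C(y,2r)$ and a number $W$ with $\operatorname{vol}\mathcal E\le W\operatorname{vol}C(y,r)$. We perform two tasks, each with $O(1+\log W)$ calls.

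*(a) Find $q\in C(y,r)$.* Starting from $\mathcal E$, repeatedly query the centroid of the current region. If it is outside $K$, cut through it with the separating direction. Otherwise record it and cut with the gradient of $\|\cdot-y\|^2$. By (F1), after $O(1+\log W)$ steps some point of $C(y,r)$ has been removed. Only a gradient cut can remove it, and the centroid of that cut is at least as close to $y$. So the recorded point $q$ closest to $y$ lies in $C(y,r)$.

*(b) Fit a new ellipsoid.* We have a separation oracle for

$$C'=\{x\in K:\|x-y\|^2\le\|q-y\|^2+3r^2\},$$

and $C(y,\sqrt3r)\subset C'\subset C(y,2r)$. Start again from $\mathcal E$. In coordinates where the current ellipsoid is the unit ball, test the points $\pm\mathbf e_i/(2n)$. If one is outside $C'$, shrink the ellipsoid by (F2) and repeat. The volume cannot fall below $\operatorname{vol}C(y,r)$, so after $O(1+\log W)$ rounds all test points lie in $C'$. Their convex hull then lies in $C'$ too. The final ellipsoid $\mathcal E'\supset C'$ thus has volume $O(\operatorname{vol}C')$.

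**Step 2: passing to a smaller cap.** Suppose $\|y'-y\|\le r/4$. By (5),

$$C(y',r)\subset C(y,3r/2)\subset C'\subset C(y',5r/2).$$

Hence $\mathcal E'\supset C(y',r)$ and $\operatorname{vol}\mathcal E'=O(\operatorname{vol}C(y',r/2))$. So $\mathcal E'$ lets us process $(y',r/2)$ with $W=O(1)$, at constant cost.

**Step 3: the hierarchy.** Let $r_j=4\cdot2^{-j}$. Let $Y_j$ be an $(r_j/4)$-net of the sphere of radius 3, of size $O(r_j^{-(n-1)})$. At level zero every cap equals $K$, and we use the unit ball with $W=\rho^{-n}$. Each point of $Y_{j+1}$ inherits the ellipsoid of a nearest point of $Y_j$.

Stop after the first level with $r_j^2\le\delta$, and let $S$ consist of the points $q$ found at that level. Summing over levels gives the claimed number of calls.

**Step 4: accuracy.** Let $\nu$ be a unit vector and let $x$ maximize $\nu^\top x$ over $K$. Choose $t\ge2$ so that $y=x+t\nu$ has norm 3. Then $\pi(y)=x$. By (5), some $q\in S$ lies in $C(y,3r_j/2)$. By (4), $2t\,\nu^\top(x-q)\le9r_j^2/4$, so $\nu^\top(x-q)\le\delta$. This holds in every direction, which proves the lemma. ∎

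**Proof [Theorem 4.3].** The lower bound is Theorem 3.1. For the upper bound, we implement Algorithm 1 and then halve $\epsilon$.

Both losses are 2-Lipschitz on $\mathbb B$ and 4-Lipschitz on $3\mathbb B$, which will contain the witness. So all steps except Step 3 cost $O_d(\log(1/\epsilon))$ queries. Write $f=L_a$ and $f^*=f(w_{G_a})$. We use the cheaper of two methods to find a witness.

**Method 1 ($\mu>0$).** Minimize $f$ on $\mathbb B$ to error $\mu\epsilon^2/32$, using $O_d(\log\frac1{\mu\epsilon})$ queries. The result is within $\epsilon/4$ of $w_{G_a}$, so it is a witness.

**Method 2.** Set $\rho=\sqrt\epsilon/(4\sqrt d)$ and $\delta=\sigma/(4\sqrt d)$. By (F1), find $\hat f\in[f^*,f^*+\epsilon/8]$.

Starting from $\mathbb B$, gradient cuts through centroids keep $w_{G_a}$ in a convex body of geometrically decreasing volume. If a gradient vanishes, we have found $w_{G_a}$ and are done. By John's theorem, a body of width greater than $\rho$ in every direction contains a ball of radius $\rho/(2d)$. So $O_d(\log(1/\epsilon))$ cuts yield a hyperplane $\mathcal H$ within $\rho$ of $w_{G_a}$. Let

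$$K=\{x\in\mathcal H:\|x\|\le2,\ f(x)\le\hat f+\epsilon/8\}.$$

One query implements a separation oracle for $K$ within $\mathcal H$. Since $f(x)\le f^*+\|x-w_{G_a}\|^2/2$, the set $K$ contains the ball in $\mathcal H$ of radius $\rho$ around the projection of $w_{G_a}$.

Apply Lemma 4.2 with $n=d-1$, after rescaling. It gives $S\subset K$ whose convex hull is within $\delta+\rho$ of $w_{G_a}$. Put

$$S'=\{x\pm\tfrac{\sqrt\epsilon}2\mathbf e_i:\ x\in S,\ 1\le i\le d\}.$$

Smoothness gives $\|\nabla f\|^2\le2(f-f^*)$, and hence

$$f(x+h)-f^*\le\Big(\sqrt{f(x)-f^*}+\|h\|/\sqrt2\Big)^2 .$$

Since $f\le f^*+\epsilon/4$ on $S$, it follows that $f\le f^*+\epsilon$ on $S'$.

The hull of $S'$ contains the $2\rho$-neighborhood of $\operatorname{conv}S$. It therefore contains a point $y$ within $\delta-\rho\le(\gamma+\Delta)/2$ of $w_{G_a}$. Using convexity, $\|\nabla L_{1-a}(w_{G_a})\|\le2$ and Assumption 2.3,

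$$\max_{S'}L_{1-a}\ \ge\ L_{1-a}(y)\ \ge\ L_{1-a}(w_{G_a})-(\gamma+\Delta)\ \ge\ f^*-\gamma .$$

So the maximizer of $L_{1-a}$ over $S'$ is a witness. The total cost is $O_d(\log(1/\epsilon)+\sigma^{-(d-2)/2})$. ∎

### A.4 Proofs for Section 5

**Proof [Theorem 5.1].** Assume $\epsilon\le1$. It suffices to find an $O(\epsilon)$-solution. Let $\hat L_a$ be the empirical group losses and $\hat L$ their average.

The loss $\ell$ is 1-Lipschitz. By the Rademacher bound for linear classes (Bartlett and Mendelson, 2002), $\mathrm{poly}(R,1/\epsilon)$ samples ensure, with probability at least $0.9$,

$$|\hat L_a(w)-L_a(w)|\le\epsilon\qquad\text{for all }\|w\|\le2R\text{ and both }a. \tag{6}$$

Minimizing $\hat L$ over $\mathbb B$ subject to $|\hat L_0-\hat L_1|\le\gamma+2\epsilon$ then gives a $4\epsilon$-solution. This proves part 1.

For part 2, we estimate each $w_{G_a}$ to distance $\rho=\epsilon/(2R)$, following the approach of Bach (2010). Suppose group $a$ has $n$ samples. Let $g$ and $H$ be the gradient and Hessian of $\hat L_a$ at $w_{G_a}$.

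The empirical second-moment matrix has expected squared Frobenius error at most $R^4/n$. So it dominates $I/(2R)$ with probability at least $1-4R^6/n$. At the true logits $\ell''\ge\tau/2$, so on this event $H\succeq\tau I/(4R)$. Given the features, $g$ has mean zero and covariance $H/n$. Thus $g^\top H^{-1}g\le100R/n$ with conditional probability at least $0.99$.

Because $|\ell'''|\le\ell''$, the Hessian of $\hat L_a$ dominates $H/e$ within distance $1/R$ of $w_{G_a}$. For $\|h\|=\rho$ and $n\ge57600R^2/(\tau\rho^2)$, we obtain

$$\hat L_a(w_{G_a}+h)-\hat L_a(w_{G_a})\ \ge\ \frac{h^\top Hh}6-\sqrt{\frac{100R}n\,h^\top Hh}\ \ge\ \frac{\tau\rho^2}{48R}.$$

By convexity, the final bound also holds for $\|h\|\ge\rho$. Minimizing $\hat L_a$ over $\mathbb B$ to error $\tau\rho^2/(100R)$ takes polynomial time, and it gives a point $q_a$ within $\rho$ of $w_{G_a}$.

Both losses are $R$-Lipschitz, so $q_a$ is an $\epsilon$-witness. By (6), it is a $3\epsilon$-witness for the empirical losses. Run Algorithm 1 on the empirical losses with tolerance $3\epsilon$, using the ellipsoid method in its first step. Lemma 4.1 and (6) show that the output is an $8\epsilon$-solution. With $\mathrm{poly}(R,1/\epsilon)/\tau$ samples, all the required events hold together with probability at least $2/3$. ∎

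**Proof [Theorem 5.2].** Suppose such a learner exists. Choose an integer $m\ge2$ with $(m-1)/(m+1)>\alpha$, and set

$$\theta=\frac{\eta^2}{10},\qquad M=\lceil2/\theta\rceil+1,\qquad T=\frac{4m}\theta,\qquad\beta=\frac1{4M^2T^2}.$$

Take a Label Cover instance from (F4) with this $\beta$. We give a randomized polynomial-time procedure that, on satisfiable instances, finds a labeling of value greater than $\beta$ with probability at least $1/2$. The value of a labeling can be checked, so this implies NP = RP.

**Step 1: the distribution.** A weight vector $w=(b,x)$ consists of a scalar $b$ and a block $x_z\in\mathbb R^\Sigma$ for each vertex $z$. Let $d$ be its dimension. Set $R=d^2$ and $\Lambda=\lceil k\ln d\rceil$, where the constant $k$ is chosen in Step 3. Choose a rational $\tau$ between $\frac14e^{-\Lambda(m+1)}$ and $\frac12e^{-\Lambda(m+1)}$. We may assume $d$ is large. All $o(1)$ terms are uniform as $d\to\infty$.

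Let $\Pi_{uv}$ be the matrix with $\Pi_{uv}\mathbf e_i=\mathbf e_{\pi_{uv}(i)}$. To generate features, independently draw a uniform edge $(u,v)$, a uniform $j\in\Sigma$, and uniform $\zeta,\zeta'\in\{\pm1\}^\Sigma$. By biregularity, $u$ and $v$ are each uniform.

Let $x^*$ consist of the indicator vectors of a satisfying labeling. Labels follow the logistic models $w_{G_0}=(1,x^*)$ and $w_{G_1}=(1,0)$. The table specifies $X$ through the linear form $w^\top X$.

| Type | Group | Probability in group | $w^\top X$ | True logit |
|---|---|---|---|---|
| 1 | 0 | $1-\eta$ | $\Lambda(mb+\zeta^\top x_v)$ | $\Lambda(m\pm1)$ |
| 2 | 0 | $\eta-\theta$ | $\Lambda(x_u-\Pi_{uv}x_v)_j$ | $0$ |
| 3 | 0 | $\theta$ | $b$ | $1$ |
| 4 | 1 | $1-\theta$ | $\Lambda mb$ | $\Lambda m$ |
| 5 | 1 | $\theta$ | $M\zeta'^\top x_u+\zeta^\top x_v/\Lambda$ | $0$ |

If an example has label $-1$ with probability $f\le1/2$, its expected loss at logit $z$ is

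$$(1-f)\ell(z)+f\ell(-z)=\ell(z)+fz\ \ge\ \max\{(1-f)\ell(z),\ f|z|\}. \tag{7}$$

For $f=1/2$, this loss also lies between $\ln2$ and $\ln2+|z|/2$.

**Step 2: the promises hold.** We have $\|X\|=O(\Lambda)$ and $\|w_{G_a}\|\le\sqrt d$, and all label probabilities are at least $\tau$.

In group 0, $\mathbb E(w^\top X)^2$ is at least a positive constant times $b^2+\mathbb E\|x_v\|^2+\mathbb E\|x_u-\Pi_{uv}x_v\|^2$. Since $\|\Pi_{uv}\|^2\le|\Sigma|$, this is $\Omega(\|w\|^2/d)$. In group 1, the second moment is at least $\theta\|w\|^2/(\Lambda^2d)$. Both are at least $\|w\|^2/R$.

On the segment $[w_{G_1},w_{G_0}]$, type 1 has loss $o(1)$, type 2 has loss $\ln2$, and type 3 has loss at most $\ln2$. Therefore $(\eta-\theta)\ln2\le L_0\le\eta$ along the segment. At its ends,

$$L_1(w_{G_1})=\theta\ln2+o(1),\qquad L_1(w_{G_0})\ge\theta(M-1)/2\ge1 .$$

So the margin is at least $\eta/2$, and some point of the segment has $L_0=L_1\le\eta$.

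**Step 3: simulating the sample.** Only the labels of type 1 depend on $x^*$. The reduction sets all of them to $+1$, and samples everything else with total variation error at most $2^{-d}$ per example. The total error per example is at most $e^{-\Lambda(m-1)}+2^{-d}$.

The learner draws at most $d^Ce^{\alpha\Lambda(m+1)}$ examples, where $C$ does not depend on $k$. Since $\alpha(m+1)<m-1$, a large enough constant $k$ makes the error of the whole sample $o(1)$.

As $1/\tau=\mathrm{poly}(d)$, we can run the learner with a polynomial time limit. On a satisfiable instance it returns $w=(b,x)$ satisfying (2) with probability at least $2/3-o(1)$. Fix such a $w$. Then

$$L_0(w)\le L(w)+\theta\le\ln2-\eta/2<1 .$$

**Step 4: small loss enforces consistency.** Apply (7) to each type in group 0. Type 3 has $f>1/4$, which gives $m|b|\le T$. Type 2 gives

$$\mathbb E\|x_u-\Pi_{uv}x_v\|_1=O(1/\Lambda)=o(1). \tag{8}$$

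In type 1, we have $\zeta^\top x_v=-\|x_v\|_1$ with probability at least $2^{-|\Sigma|}$. Since $\ell(z)\ge(-z)_+$, this gives

$$\mathbb E(\|x_v\|_1-T)_+=O(1/\Lambda)=o(1). \tag{9}$$

The matrix $\Pi_{uv}$ does not increase the $\ell_1$ norm. Hence $\mathbb E\|x_v\|_1$ and $\mathbb E\|x_u\|_1$ are both at most $T+o(1)$.

**Step 5: fairness forces large coordinates.** Put $h=\ell(\Lambda mb)$. By (7) and Jensen's inequality over $\zeta$,

$$L_0\ge(1-\eta)(1-o(1))h+(\eta-\theta)\ln2 .$$

In particular $h\le2$. Rearranging,

$$(1-\eta)(L_0-h)\ \ge\ \eta(\ln2-L_0)-\theta-o(1)\ \ge\ 4\theta-o(1).$$

By (2), it follows that $L_1\ge L_0-2\theta\ge h+2\theta-o(1)$.

On the other hand, type 4 has loss at most $h+\Lambda Te^{-\Lambda m}=h+o(1)$. For type 5, use $\mathbb E_{\zeta'}|\zeta'^\top x_u|\le\|x_u\|_2$ and Step 4. Together these give

$$L_1\le h+\theta+\tfrac{\theta M}2\,\mathbb E\|x_u\|_2+o(1).$$

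Comparing the two bounds yields $\mathbb E\|x_u\|_2\ge1/M$. By Cauchy–Schwarz, $(\mathbb E\|x_u\|_2)^2\le\mathbb E\|x_u\|_\infty\cdot\mathbb E\|x_u\|_1$. Therefore

$$\mathbb E\|x_u\|_\infty\ge\frac1{2M^2T}. \tag{10}$$

**Step 6: decoding.** Give each $u\in U$ a label $j_u$ maximizing $|x_{u,j}|$. Then give each $v\in V$ the label that satisfies the most incident edges.

This does at least as well as the following random choice of labels on $V$. Let $y_v=x_vT/\max\{T,\|x_v\|_1\}$. Choose label $i$ for $v$ with probability $|y_{v,i}|/T$, and assign any remaining probability arbitrarily. Edge $(u,v)$ is then satisfied with probability at least

$$\frac{|(\Pi_{uv}y_v)_{j_u}|}T\ \ge\ \frac{\|x_u\|_\infty-\|x_u-\Pi_{uv}x_v\|_1-(\|x_v\|_1-T)_+}T .$$

By (8)–(10), the decoded labeling has value at least $1/(2M^2T^2)-o(1)>\beta$. ∎
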